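# Hyperbolic wavelet regression with an unknown density: optimal rates without a variable transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

We reconstruct a function of $d$ variables from its values at $M$ independent samples from an unknown product density. Potts and Weidensager proved error bounds in weighted spaces of mixed smoothness for a method that transforms the samples to the torus, which requires the exact density. We construct a linear method that needs only the data and the domain. On their weighted Sobolev space of any order $m$, and for $d\ge2$, its worst-case error is $O(M^{-m}(\log M)^{(d-1)m})$ with high probability. The constant is independent of the density, and no periodicity is needed. The order cannot be improved even if the density is known and the nodes can be chosen. A corresponding bound holds in a weighted Besov scale. The main tool is a Whitney inequality that is uniform over all smooth changes of variable. We also show that if only the transformed function is assumed to be smooth, then an unknown density limits every method to the order $M^{-1}$.

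*Keywords:* unknown density, least squares approximation, random sampling, multiwavelets, mixed smoothness, Whitney inequality

## 1 Introduction

The distribution of scattered data is rarely known in advance. Let $\Omega\subset\mathbb R^d$ be a product of intervals, and let $\mathcal Y$ consist of $M$ independent samples from a product density $\varrho$ on $\Omega$. From the values of $f$ on $\mathcal Y$ we want to recover $f$ in $L_2(\Omega,\varrho)$. We ask how much accuracy is lost when $\varrho$ is not available.

**Motivation**

Potts and Weidensager [20] map the samples to the torus with the marginal distribution functions $R=(R_1,\dots,R_d)$ and apply the hyperbolic wavelet regression of [18]. They introduce weighted Sobolev spaces $H^m_{\rm mix}(\Omega,\varrho)$ and weighted Besov spaces on which $f\circ R^{-1}$ is smooth. Their main result [20, Theorem 5.1] treats products of tori and real lines, and a fixed $f$ with equal limits at $\pm\infty$. With probability at least $1-2M^{-r}$ it bounds the error by

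$$C\,M^{-s}(\log M)^{(d-1)(s+1/2)+s}\,\|f\|, \tag{1.1}$$

with the Sobolev norm for $s=m$ and the Besov norm for $1/2<s<m$.

This theorem needs $R$ exactly. For an estimated density, [20, Theorem 6.1] compares two error norms but gives no rate. Non-periodic functions are covered in [20, Corollary 5.7] only for $d=1$, under an unproved eigenvalue bound.

**The approach**

We do not estimate $\varrho$. Half of the samples define a dyadic partition of each coordinate by empirical quantiles. For $m\ge2$ we use polynomials in the *original* variable on cells that pass a test on the quantile spacings, and constants on the other cells. This gives nested spaces and hence multiwavelets. The remaining samples enter a least squares fit, in which the coefficients outside a hyperbolic cross are penalized.

For the resulting linear operator $S_n^{\mathcal Y}$ and $d\ge2$, Theorem 5.2 and Corollary 5.3 give

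$$\mathbb P\Big(\sup_{\|f\|_{H^m_{\rm mix}(\Omega,\varrho)}\le1}\|f-S_n^{\mathcal Y}f\|_{L_2(\Omega,\varrho)}\le C(d,m,r)\,\frac{(\log M)^{(d-1)m}}{M^m}\Big)\ge1-M^{-r}. \tag{1.2}$$

The norm is exactly that of [20]. Compared with (1.1):

- Neither the operator nor the constant depends on the density.
- The bound is smaller by the factor $(\log M)^{m+(d-1)/2}$, and its order is optimal.
- One event serves all functions.
- There are no conditions of periodicity or on limits at infinity.

The structure of the norm makes this possible. It controls each term of Faà di Bruno's formula for the derivatives of $f\circ R^{-1}$ separately. Theorem 4.1 turns this into a dichotomy on every interval: either $f$ is close to a constant, or the quantiles are well spaced and $f$ is close to a polynomial in the original variable. Control of the sum of the terms alone is not enough, see Theorem 6.2.

For $1/2<s<m$ we obtain the order $M^{-s}(\log M)^{(d-1)(s+1/2)}$ in the Besov scale generated by the weighted Sobolev norm. This scale differs in general from the one in [20], and Theorem 6.2 shows that some change is unavoidable when $\varrho$ is unknown.

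**Related work and other approaches**

For mixed Sobolev spaces and independent uniform nodes, the best published worst-case bound known to us is $M^{-m}(\log M)^{dm}$, due to Krieg and Ullrich [15, 22]. See [12] for wavelets, [21] for a survey, and [1, 6] for recent work on uniform samples. The order in (1.2) is attained with specially selected nodes by Dolbeault, Krieg and Ullrich [8], and with explicit nodes in [11]. These methods use the measure or the function space, and in our problem both are unknown. If $\varrho$ is bounded below and has bounded derivatives, the weighted space is the unweighted one, with constants depending on these bounds. No density on an unbounded domain is of this kind.

Unknown designs are well studied in regression with noise, for instance with warped wavelets [13] and, recently, for additive models [10]. Our bases are of Alpert's type [2]. Adapting such bases to the empirical measure is an idea from [14]; see also [5]. The instability of piecewise polynomial least squares under general measures is discussed in [3], and our spacing test is designed to avoid it.

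The weights in our penalty follow the treatment of the tail in [15]. The usual stability analysis [4] costs a logarithm. We replace it by a differential inequality for a trace exponential, in the spirit of [19], derived with the Mecke formula [17].

**Outline**

Section 2 defines the function spaces, and Section 3 constructs the operator. Section 4 proves the approximation estimates that are uniform in the density. Section 5 contains the main theorem and Section 6 the lower bounds. A random matrix estimate is proved in Appendix A.

## 2 Preliminaries

Fix $d,m\in\mathbb N$ and $\sigma\in(1/2,1)$. Let $\Omega=\Omega_1\times\dots\times\Omega_d$ with open intervals $\Omega_i$, bounded or not. The torus and $[0,1]$ are included by removing endpoints. We assume only that

$$\varrho(\mathbf y)=\prod_{i=1}^d\varrho_i(y_i),\qquad \varrho_i\in C^{m-1}(\Omega_i),\qquad \varrho_i>0,\qquad \int_{\Omega_i}\varrho_i=1 .$$

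The distribution function $R_i\colon\Omega_i\to(0,1)$ then has an inverse $Q_i\in C^m(0,1)$ with $Q_i'>0$. We put $Q=(Q_1,\dots,Q_d)$. Functions are real valued; the complex case follows by linearity.

**Notation**

Constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ may depend on $d,m,\sigma$, and on $s$ and $r$ where these occur. They never depend on $\Omega,\varrho,f,n$ or $M$.

We write $\|\cdot\|_\varrho$ for the norm of $L_2(\Omega,\varrho)$, $\|\cdot\|_J$ for the supremum norm on a set $J$, and $\operatorname{osc}_J=\sup_J-\inf_J$. For a multi-index, $|\mathbf j|=\sum_i j_i$. The polynomials of degree at most $k$ form the space $\Pi_k$. For $p\in\Pi_k$ and intervals $J'\subset J$, the inequalities of Markov and Chebyshev give

$$|J|\,\|p'\|_J\le k^2\operatorname{osc}_Jp,\qquad \|p\|_J\le(4|J|/|J'|)^k\,\|p\|_{J'} . \tag{2.1}$$

The second one also holds with $\operatorname{osc}$ on both sides.

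Inequalities between nonnegative quadratic forms pass to their tensor products, with the constants multiplied. We call this *tensorization*. It applies in particular to bounds for point evaluations.

### 2.1 Weighted Sobolev spaces

Let first $d=1$ and $g=f\circ Q$. Faà di Bruno's formula reads

$$g^{(\alpha)}=\sum_{k=1}^\alpha(f^{(k)}\circ Q)\,B_{\alpha,k}[Q],\qquad B_{\alpha,k}[Q](x)=\frac1{k!}\,\partial_t^\alpha\big(Q(x+t)-Q(x)\big)^k\Big|_{t=0}. \tag{2.2}$$

The Bell polynomial $B_{\alpha,k}[Q]$ is a polynomial in $Q',\dots,Q^{(\alpha-k+1)}$. In particular, $B_{m,1}[Q]=Q^{(m)}$ and $B_{m,m}[Q]=(Q')^m$.

**Definition 2.1** ([20, Section 4]). For $d=1$ put $\Upsilon_{m,0}=\varrho$ and $\Upsilon_{m,k}=\varrho\sum_{\alpha=k}^m(B_{\alpha,k}[Q]\circ R)^2$ for $1\le k\le m$. For general $d$, the space $H^m_{\rm mix}(\Omega,\varrho)$ consists of the functions with finite norm

$$\|f\|^2_{H^m_{\rm mix}(\Omega,\varrho)}=\sum_{\mathbf k\in\{0,\dots,m\}^d}\int_\Omega|\mathrm D^{\mathbf k}f(\mathbf y)|^2\prod_{i=1}^d\Upsilon^{(i)}_{m,k_i}(y_i)\,\mathrm d\mathbf y .$$

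By the theorems of Fubini and Parseval, this is the Hilbert tensor product of the univariate spaces $H^m(\Omega_i,\varrho_i)$. For $d=1$ we write

$$T_k=(f^{(k)}\circ Q)\,B_{m,k}[Q],\qquad T=\sum_{k=1}^m|T_k| ,$$

so that $|g^{(m)}|\le T$. The substitution $y=Q(x)$ shows

$$\|T\|_{L_2(0,1)}+\|g\|_{H^m(0,1)}+\|f\|_\Omega\lesssim\|f\|_{H^m(\Omega,\varrho)} . \tag{2.3}$$

### 2.2 Weighted Besov spaces

For $d=1$ the embedding $H^m(\Omega,\varrho)\subset L_2(\Omega,\varrho)$ is dense, and it is compact by (2.3). Hence $L_2(\Omega,\varrho)$ has an orthonormal basis $(\phi_k)$ which is an orthogonal basis of $H^m(\Omega,\varrho)$. It takes the place of the Fourier basis. Put

$$X_l=\operatorname{span}\{\phi_k:\ 2^{ml}\le\|\phi_k\|_{H^m(\Omega,\varrho)}<2^{m(l+1)}\},\qquad l\in\mathbb N_0 .$$

**Definition 2.2.** Let $f_{\mathbf l}$ be the orthogonal projection of $f$ onto $X^{(1)}_{l_1}\otimes\dots\otimes X^{(d)}_{l_d}$. For $1/2<s<m$ we set

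$$\|f\|_{\mathbf B^{s,m}_{2,\infty}(\Omega,\varrho)}=\sup_{\mathbf l\in\mathbb N_0^d}2^{s|\mathbf l|}\|f_{\mathbf l}\|_\varrho .$$

Let $u\in X_l$ and $g=u\circ Q$. By (2.3) and the interpolation inequality for derivatives, $\|g'\|_{L_2}\lesssim2^l\|g\|_{L_2}$. Also $\|g\|_J^2\le|J|^{-1}\int_Jg^2+2\int_J|gg'|$ for every interval $J$. So for every partition of $\Omega$ into intervals $I$ of probability at least $2^{-l-1}$,

$$\sum_I\|u\|_I^2\lesssim2^l\|u\|_\varrho^2 . \tag{2.4}$$

Tensorization gives $\|f_{\mathbf l}\|_\Omega\lesssim2^{|\mathbf l|/2}\|f_{\mathbf l}\|_\varrho$. Thus $\sum f_{\mathbf l}$ converges uniformly for $f$ in the Besov space. We always use the continuous representative.

**Lemma 2.3.** *Suppose that $m=1$, or that $\varrho$ is uniform on $(0,1)^d$. Then $\|f\|_{\mathbf B^{s,m}_{2,\infty}(\Omega,\varrho)}\lesssim\|f\circ Q\|_{\mathbf B^s_{2,\infty}(\mathbb T^d)}$, with the usual periodic Besov–Nikolskij norm of mixed smoothness on the right.*

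*Proof.* The periodic norm is equivalent to the expression in Definition 2.2 formed with dyadic Fourier blocks [7, Chapter 3]. In both cases the univariate weighted norm is $\|g\|_{H^m(0,1)}$. If $g$ is a trigonometric polynomial of degree below $2^l$, the projection of $g\circ R$ onto $X_j$ therefore has norm at most $C\min\{1,2^{m(l-j)}\}\|g\|_{L_2}$. Now tensorize and use

$$\sum_{l\ge0}\min\{1,2^{m(l-j)}\}\,2^{-sl}\lesssim2^{-sj}. \tag{2.5}$$

∎

## 3 Wavelets on empirical quantiles

Split $\mathcal Y$ into the first $M_1=\lfloor M/2\rfloor$ samples $\mathcal Y_1$ and the remaining $M_2$ samples $\mathcal Y_2$. Let $n\in\mathbb N$, put $\Lambda=(2m+1)2^n$, and assume $M_1\ge8\Lambda$.

**The univariate setting**

Let $y_{(1)}<\dots<y_{(M_1)}$ be the ordered points of $\mathcal Y_1$; ties have probability zero. Put $z_l=y_{(\lfloor lM_1/\Lambda\rfloor)}$ for $0<l<\Lambda$, and let $z_0$ and $z_\Lambda$ be the endpoints of $\Omega$. The intervals $A_l=(z_{l-1},z_l]\cap\Omega$ are called *atoms*.

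For $0\le j\le n$, let $\mathcal D_j$ be the partition of $\Omega$ into $2^j$ *cells*, each made of $(2m+1)2^{n-j}$ consecutive atoms. A cell of level $j$ splits into $2m+1$ *pieces* of $2^{n-j}$ consecutive atoms. We attach a space $\mathcal P_I$ to every cell $I$.

- Let $m\ge2$ and $\tau=(40m)^{-m-1}$. A cell *passes the test* if it is bounded and each of its pieces has at least $\tau$ times its length. If $I$ and all cells contained in $I$ pass, then $\mathcal P_I=\Pi_m$. Otherwise $\mathcal P_I=\Pi_0$.
- For $m=1$, let $\mathcal P_I=\operatorname{span}\{1,\zeta\}$, where $\zeta=l$ on $A_l$.

The spaces $V_j=\{v:\ v|_I\in\mathcal P_I\text{ for all }I\in\mathcal D_j\}$ are nested. We call a probability measure $\nu$ on $\Omega$ *balanced* if

$$\frac1{2\Lambda}\le\nu(A_l)\le\frac2\Lambda\qquad\text{for all }l .$$

The empirical measure $\hat\nu$ of $\mathcal Y_1$ is balanced by construction.

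**Lemma 3.1.** *If $\nu$ is balanced, $I\in\mathcal D_j$ and $p\in\mathcal P_I$, then $\|p\|_I^2\asymp2^j\int_Ip^2\,\mathrm d\nu$.*

*Proof.* The cell and its pieces have measure $\asymp2^{-j}$. This gives one inequality and settles the case of constants. In each of the $m+1$ odd-numbered pieces choose a point where $p^2\lesssim2^j\int_Ip^2\,\mathrm d\nu$. If $I$ passes the test, these points are $\tau|I|$-separated, and Lagrange interpolation bounds $\|p\|_I$. For $m=1$, apply the same argument in the variable $\zeta$. ∎

For balanced $\nu$, let $\Delta_j^\nu$ be the $L_2(\nu)$-orthogonal projection onto $V_j\ominus V_{j-1}$, where $V_{-1}=\{0\}$. This space splits over the cells of level $j-1$, with $\mathcal D_{-1}:=\mathcal D_0$. So it has an orthonormal basis $(\psi_{j,k})_k$ in which every function is supported in one such cell, with at most $2(m+1)$ functions per cell. Let $I_{j-1}(x)$ be the cell of level $j-1$ containing $x$. Lemma 3.1 gives

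$$\sum_k|\psi_{j,k}(x)\psi_{j,k}(y)|\lesssim2^j\,\mathbf 1_{I_{j-1}(x)}(y). \tag{3.1}$$

**The multivariate setting**

We apply the construction to each coordinate and put $V=V_n^{(1)}\otimes\dots\otimes V_n^{(d)}$. A product measure is balanced if its factors are. From now on $\hat\nu$ is the product of the $d$ empirical marginals of $\mathcal Y_1$. For $\mathbf j\in\{0,\dots,n\}^d$ we form the tensor products $\Delta^\nu_{\mathbf j}$ and $\psi_{\mathbf j,\mathbf k}$, and we define

$$\operatorname{pen}_\nu(v)=\sum_{|\mathbf j|>n}4^{\sigma(|\mathbf j|-n)}\|\Delta^\nu_{\mathbf j}v\|^2_{L_2(\nu)},\qquad \|v\|_{\ell_2}^2=\frac1{M_2}\sum_{\mathbf y\in\mathcal Y_2}v(\mathbf y)^2 .$$

The recovery operator is

$$S_n^{\mathcal Y}f=\operatorname*{argmin}_{v\in V}\ \Big(\|f-v\|_{\ell_2}^2+\operatorname{pen}_{\hat\nu}(v)\Big). \tag{3.2}$$

If the minimizer is not unique, we take the one of least $L_2(\hat\nu)$-norm. The operator is linear in $f$ and does not involve $\varrho$.

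The unpenalized hyperbolic cross space has dimension of order

$$N:=2^nn^{d-1}.$$

By the representer theorem, (3.2) reduces to a linear system of size $M_2+O(N)$. Each kernel entry in that system is a sum of $O(n^d)$ terms.

**Lemma 3.2.** *If $\nu$ and $\nu'$ are balanced, then $\operatorname{pen}_\nu\asymp\operatorname{pen}_{\nu'}$ on $V$.*

*Proof.* The spaces $U_l=\sum_{|\mathbf j|\le l}V^{(1)}_{j_1}\otimes\dots\otimes V^{(d)}_{j_d}$ do not depend on $\nu$. Summing a geometric series gives

$$\operatorname{pen}_\nu(v)\asymp\sum_{l\ge n}4^{\sigma(l-n)}\operatorname{dist}_{L_2(\nu)}(v,U_l)^2 .$$

By Lemma 3.1 and tensorization, the norms of $L_2(\nu)$ and $L_2(\nu')$ are equivalent on $V$. ∎

## 4 Approximation in the weighted function spaces

We now show that these spaces approximate at the full order $m$, with constants independent of $\varrho$.

### 4.1 A Whitney inequality for arbitrary densities

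Let $d=1$, $m\ge2$ and $f\in H^m(\Omega,\varrho)$. In this subsection $c$ and $C$ depend only on $m$. For an interval $J\subset(0,1)$ put

$$\varepsilon(J)=|J|^{m-2/3}\|T\|_{L_{3/2}(J)},\qquad \omega(J)=|J|\,\|g'\|_J,$$

$$E(J)=\inf_{p\in\Pi_{m-1}}\|f-p\|_{Q(J)},\qquad \eta(J)=|J|^{1/3}\|Q''/Q'\|_{L_{3/2}(J)} .$$

These quantities are invariant under increasing affine changes of $x$ and of $y$. If $P\in\Pi_{m-1}$ is the Taylor polynomial of $g$ at a point of $J$, then Hölder's inequality gives

$$\|g-P\|_J\le\varepsilon(J),\qquad |J|\,\|g'-P'\|_J\le\varepsilon(J). \tag{4.1}$$

**Theorem 4.1.** *There are $\delta,K,c>0$, depending only on $m$, such that every interval $I\subset(0,1)$ with $\varepsilon(I)<\delta\,\omega(I)$ has the following properties.*

1. *$Q(I)$ is bounded, and $|Q(J')|\ge\tau|Q(J)|$ for all intervals $J'\subset J\subset I$ with $|J'|\ge|J|/(10m)$.*
2. *$E(I)\le K\varepsilon(I)$.*
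3. *$I$ contains an interval $J$ with $|J|\ge c|I|$ and $\eta(J)\le1$.*

If the hypothesis fails, a constant approximates $f$ on $Q(I)$ within $\varepsilon(I)/\delta$. Thus $E(I)\lesssim\varepsilon(I)$ holds for every interval and every density. The proof needs two lemmas.

**Lemma 4.2.**

*(a) If $\varepsilon(I)<\delta\omega(I)$ and $\delta$ is small enough, then all intervals $J\subset I$ satisfy $\operatorname{osc}_Jg>0$ and $\varepsilon(J)\le C\delta\operatorname{osc}_Jg$.*

*(b) Let $J$ be compact, $0<t\le1$ and $\operatorname{osc}_Jg>0$. Suppose that $E(J)+\varepsilon(J)\le\frac1{16}(t/4)^{m-1}\operatorname{osc}_Jg$. Then every interval $J'\subset J$ with $|J'|\ge t|J|$ satisfies*

$$|Q(J')|\ge\frac{(t/4)^{m-1}}{2m^2}\,|Q(J)| .$$

*Proof.* (a) Let $t=|J|/|I|$ and take $P$ at a point of $J$. By (4.1), $|I|\,\|P'\|_I\ge\omega(I)/2$. By (2.1), $\operatorname{osc}_JP\ge ct^{m-1}\omega(I)$. Since $\|g-P\|_J\le\varepsilon(J)\le t^{m-1}\delta\omega(I)$, the claim follows.

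(b) Normalize $\operatorname{osc}_Jg=1$ and put $\gamma=(t/4)^{m-1}/16$. Let $p$ attain $E(J)$, and take $P$ at a point of $J$. Then $\|P-p\circ Q\|_J\le\gamma$ and $\operatorname{osc}_{Q(J)}p\le1+2\gamma$. By (2.1),

$$m^2(1+2\gamma)\frac{|Q(J')|}{|Q(J)|}\ge\operatorname{osc}_{Q(J')}p\ge(t/4)^{m-1}(1-2\gamma)-2\gamma\ge\tfrac34(t/4)^{m-1}.$$

∎

The second lemma treats intervals on which $g'$ stays away from zero.

**Lemma 4.3.** *Let $Q\in C^m[0,1]$ with $Q'>0$, $Q(0)=0$ and $Q(1)=1$. Suppose that $0<\gamma\le|g'|\le1$ on $[0,1]$, and that $\kappa=\varepsilon([0,1])/\gamma$ is at most a small constant $c_0(m)$. Then there are $\pi,p\in\Pi_{m-1}$ such that, with supremum norms on $[0,1]$,*

$$\|Q-\pi\|+\|f-p\|\le C\kappa,\qquad \|p^{(k)}\|\,\|B_{m,k}[\pi]\|\le C\kappa\quad(1\le k<m).$$

*Moreover, there is an interval $J\subset[0,1]$ with $|J|\ge c$ and $\eta(J)\le1$.*

*Proof.* Since $T_1=g'Q^{(m)}/Q'$, we have $\|Q^{(m)}\|_{L_{3/2}}\le\kappa\|Q'\|$. Let $\pi\in\Pi_{m-1}$ be the Taylor polynomial of $Q$ at $0$. Markov's inequality gives $\|Q'\|\le C(1+\kappa\|Q'\|)$. For small $c_0$ it follows that $\|Q'\|\le C$, and therefore

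$$\|Q-\pi\|_{C^{m-1}}+\|Q^{(m)}\|_{L_{3/2}}\le C\kappa,\qquad \|\pi\|+\|Q''\|_{L_{3/2}}\le C .$$

In particular, $Q'$ is Hölder continuous with exponent $1/3$ and constant $C$. It equals $1$ somewhere. Hence there is an interval $J$ of length $c$ on which $Q'\ge1/2$ and for which $\eta(J)\le1$.

On this interval,

$$\int_{Q(J)}|f^{(m)}|\,\mathrm dy=\int_J|T_m|\,(Q')^{1-m}\,\mathrm dx\le C\kappa . \tag{4.2}$$

Let $p\in\Pi_{m-1}$ be the Taylor polynomial of $f$ at a point of $Q(J)$. Then $\|f-p\|_{C^{m-1}(Q(J))}\le C\kappa$. We may assume $f(0)=0$, so that $|f|\le1$. Since $|Q(J)|\ge c$, the coefficients of $p$ are bounded.

Let $P$ be a Taylor polynomial of $g$ as in (4.1). Both $g-P$ and $p\circ Q-p\circ\pi$ are $O(\kappa)$ on $[0,1]$. So the polynomial $P-p\circ\pi$, whose degree is bounded, is $O(\kappa)$ on $J$. By (2.1) it is $O(\kappa)$ on $[0,1]$. This proves $\|f-p\|\le C\kappa$.

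For $k=1$ we have $B_{m,1}[\pi]=0$. For $2\le k<m$, the polynomial $B_{m,k}$ involves only derivatives of order below $m$. Therefore

$$T_k=(p^{(k)}\circ\pi)\,B_{m,k}[\pi]+O(\kappa)\qquad\text{on }J .$$

The product on the right is a polynomial whose $L_{3/2}(J)$-norm is $O(\kappa)$, so its supremum norm on $[0,1]$ is $O(\kappa)$. For polynomials of bounded degree, the norm of a product is comparable to the product of the norms. Finally, $\pi([0,1])\supset[1/4,3/4]$, which gives $\|p^{(k)}\circ\pi\|\ge c\|p^{(k)}\|$. ∎

*Proof of Theorem 4.1.* We first prove $E(J)\le K\varepsilon(J)$ for all compact subintervals $J$ of a fixed compact interval $I_0\subset I$. Lemma 4.3 provides polynomials between the zeros of $g'$, and the task is to match them across these zeros. We will choose numbers $\theta_0,\dots,\theta_m$ first, then $K$, and $\delta$ last.

*Step 1: induction on the length.* On all sufficiently short $J\subset I_0$ we have $\max_JQ'\le2\min_JQ'$. Taylor's formula and the identity in (4.2) then give $E(J)\le2^{m-1}\varepsilon(J)$. We take $K\ge2^{m-1}$. It now suffices to prove the bound for $J$, assuming it for all subintervals of at most half its length.

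Normalize $J=Q(J)=[0,1]$ and $\|g'\|_J=1$. Then $\varepsilon:=\varepsilon(J)\le C\delta$ by Lemma 4.2(a). If $K\delta$ is small, Lemma 4.2(b) with $t=1/2$ applies to every subinterval of length at most $1/2$. So adjacent intervals of equal length at most $1/4$ have images of comparable length. Chaining such intervals gives

$$|Q(J')|\ge\varphi(t)\,|Q(J'')|\qquad\text{if } J'\subset J''\subset[0,1]\text{ and }|J'|\ge t|J''| . \tag{4.3}$$

Here $\varphi(t)>0$ depends only on $t$ and $m$, and not on $K$.

*Step 2: isolating the zeros.* Fix a small $\theta_0\le1/(2m+4)$, to be specified in Step 5. Choose $\theta_1,\dots,\theta_m>0$ successively with

$$\theta_{i+1}\le\theta_i/4,\qquad 4^{m+1}\theta_{i+1}^{1/(6m)}<\varphi(\theta_i/2). \tag{4.4}$$

Let $P$ be the Taylor polynomial of $g$ at $0$, so that $\|P'\|_{[0,1]}\ge1/2$. Let $Z$ consist of $0$, $1$ and those real parts of complex zeros of $P'$ which lie in $[0,1]$. Factoring $P'$ shows that $|P'(x)|\ge c\operatorname{dist}(x,Z)^{m-2}$ on $[0,1]$.

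The set $Z$ cuts $[0,1]$ into at most $m-1$ gaps. So for some $i<m$, no gap has its length in $[\theta_{i+1},\theta_i)$. Put $a=\theta_i$ and $\theta=\theta_{i+1}$. Below, $C_\theta$ may depend on $m,a,\theta$, but not on $K$ or $\delta$.

At least one gap has length at least $a$. From each such gap remove a segment of length $\theta$ at both ends. This leaves compact intervals $G_1,G_2,\dots$, numbered from left to right. For small $\delta$ they satisfy

$$|G_l|\ge a/2,\qquad |Q(G_l)|\ge\varphi(a/2),\qquad |g'|\ge c\,\theta^{m-2}\ \text{ on }G_l .$$

For small $\delta$ we can rescale $G_l$ and apply Lemma 4.3. Scaling back and using (2.1), we obtain $\pi_l,p_l\in\Pi_{m-1}$ with $\|\pi_l\|_{[0,1]}\le C_\theta$ and

$$\|Q-\pi_l\|_{G_l}+\|f-p_l\|_{Q(G_l)}\le C_\theta\varepsilon,\qquad \|p_l^{(k)}\|_{[0,1]}\,\|B_{m,k}[\pi_l]\|_{[0,1]}\le C_\theta\varepsilon\quad(1\le k<m). \tag{4.5}$$

*Step 3: the short intervals.* Take a component of $[0,1]\setminus\bigcup_lG_l$ and extend it by $\theta$ into each adjacent $G_l$. The resulting compact interval $H$ has length at most $(m+2)\theta\le1/2$. By the induction hypothesis, some $p_H\in\Pi_{m-1}$ satisfies

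$$\|f-p_H\|_{Q(H)}\le CK\theta^{m-2/3}\varepsilon .$$

For an adjacent $G_l$ we have $|Q(H\cap G_l)|\ge c|Q(H)|$ by (4.3). We bound $p_H-p_l$ on $Q(H\cap G_l)$ and extend the bound by (2.1). This gives

$$\|f-p_l\|_{Q(H)}\le\big(CK\theta^{m-2/3}+C_\theta\big)\varepsilon . \tag{4.6}$$

*Step 4: matching the polynomials.* Suppose that $H$ joins $G_l$ and $G_{l+1}$. Put $D=p_l-p_{l+1}$ and $b=|Q(H)|$, and fix $y_0\in Q(H)$. We claim that

$$|D^{(k)}(y_0)|\le\big(CK\theta^{1/6}+C_\theta\big)\varepsilon\qquad(0\le k<m). \tag{4.7}$$

If $b^k\ge\theta^{m-5/6}$, this follows from (4.6) and Markov's inequality on $Q(H)$.

Otherwise $k\ge1$, and with $q=\lfloor(m-1)/k\rfloor$ we have $b<\theta^{q+1/(6m)}$. We show that in this case

$$\operatorname{dist}_{C[0,1]}(\pi_l,\Pi_q)\ge\theta^m . \tag{4.8}$$

If not, then by (4.5) and for small $\delta$, some $\tilde\pi\in\Pi_q$ satisfies $\|Q-\tilde\pi\|_{G_l}\le2\theta^m$. Apply (2.1) to the oscillation of $\tilde\pi$ on $H\cap G_l\subset G_l$. We get

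$$\varphi(a/2)\le|Q(G_l)|\le4\theta^m+(4/\theta)^q(b+4\theta^m)\le4^{m+1}\theta^{1/(6m)},$$

which contradicts (4.4).

Next, $B_{m,k}[\pi]\ne0$ for every polynomial $\pi$ of exact degree $q'>q$. Indeed, the top homogeneous part of $(\pi(x+t)-\pi(x))^k$ is a nonzero multiple of $((x+t)^{q'}-x^{q'})^k$. Since $k\le m\le kq'$, the latter contains $t^mx^{kq'-m}$ with a positive coefficient, and (2.2) applies.

The polynomials in $\Pi_{m-1}$ that have norm at most $C_\theta$ and satisfy (4.8) form a compact set. Hence $\|B_{m,k}[\pi_l]\|_{[0,1]}\ge1/C_\theta$, and (4.5) gives $\|p_l^{(k)}\|_{[0,1]}\le C_\theta\varepsilon$. The same argument applies to $p_{l+1}$. This proves (4.7).

*Step 5: closing the induction.* By Taylor expansion at $y_0$, (4.7) bounds $p_l-p_{l+1}$ on all of $[0,1]$. There are fewer than $m$ intervals $G_l$. Together with (4.5) and (4.6) we obtain

$$E(J)\le\|f-p_1\|_{[0,1]}\le\big(C_*K\theta^{1/6}+C_\theta\big)\varepsilon ,$$

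where $C_*$ depends only on $m$. Choose $\theta_0$ with $C_*\theta_0^{1/6}\le1/2$. Then choose $K\ge2C_\theta$ for all $m$ possible pairs $(a,\theta)$. Finally choose $\delta$ to meet the finitely many smallness conditions above. This gives $E(J)\le K\varepsilon(J)$.

*Step 6: conclusion.* We decrease $\delta$ if necessary. Lemma 4.2(b) with $t=1/(10m)$ then gives the inequality in assertion 1 for compact $J$. Taking $J'$ as the middle half of $I$ and letting $J$ increase to $I$ shows that $Q(I)$ is bounded. Assertions 1 and 2 now follow by exhaustion with compact intervals.

For assertion 3, normalize the closed middle half of $I$ as in Step 1. By (4.1) and Markov's inequality, $|g'|\ge1/4$ on a subinterval of length $c$. Apply the last statement of Lemma 4.3 to this subinterval. ∎

### 4.2 Decay of the wavelet coefficients

Theorem 4.1 bounds the error on each level separately. For the optimal logarithmic exponent we need a square sum over the levels, and this is why $\mathcal P_I$ contains polynomials of degree $m$. We use an elementary form of Dorronsoro's estimate [9].

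**Lemma 4.4.** *Let $\mathcal I_0,\dots,\mathcal I_n$ be nested partitions of $(0,1)$ into intervals, with $|I|\asymp2^{-j}$ for $I\in\mathcal I_j$. For $F\in H^1(0,1)$, let $\ell_I$ be the affine function that interpolates $F$ at the endpoints of $I$, and put $\beta(I)=\|F-\ell_I\|_I$. Then*

$$\sum_{j=0}^n2^j\sum_{I\in\mathcal I_j}\beta(I)^2\lesssim\|F'\|_{L_2}^2 .$$

*Proof.* Let $\mathsf E_j$ denote averaging over the intervals of $\mathcal I_j$. Put $h_l=(\mathsf E_{l+1}-\mathsf E_l)F'$ for $l<n$, and $h_n=F'-\mathsf E_nF'$. These functions are orthogonal, and $h_l$ has mean zero on each interval of $\mathcal I_l$.

On $I\in\mathcal I_j$ we have $(F-\ell_I)'=\sum_{l\ge j}h_l$, so $\beta(I)\lesssim\sum_{l\ge j}2^{-l/2}\|h_l\|_{L_2(I)}$. Hence

$$\Big(2^j\sum_{I\in\mathcal I_j}\beta(I)^2\Big)^{1/2}\lesssim\sum_{l\ge j}2^{(j-l)/2}\|h_l\|_{L_2},$$

and Young's inequality completes the proof. ∎

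**The univariate setting**

For a cell $I$ put $e(f,I)=\inf_{p\in\mathcal P_I}\|f-p\|_I$.

**Theorem 4.5.** *Let $d=1$ and $m\ge1$, and let $\varrho\,\mathrm dy$ be balanced. Then*

$$\sum_{j=0}^n2^{(2m-1)j}\sum_{I\in\mathcal D_j}e(f,I)^2\lesssim\|f\|^2_{H^m(\Omega,\varrho)} .$$

*Proof.* Let $m\ge2$. We identify each cell with its image under $R$, so that $|I|\asymp2^{-j}$ on level $j$. Let $T^*$ be the $2/3$-th power of the Hardy–Littlewood maximal function of $T^{3/2}$. The maximal theorem in $L_{4/3}$ and the definition of $\varepsilon$ give

$$\|T^*\|_{L_2}\lesssim\|T\|_{L_2},\qquad \varepsilon(I)\le|I|^m\,T^*(x)\quad(x\in I).$$

Call a cell *active* if $\varepsilon(I)<\delta\omega(I)$. A piece has at least $1/(8m+4)\ge1/(10m)$ times the probability of its cell. So Theorem 4.1 shows that $\mathcal P_I=\Pi_m$ for active cells. We bound $\sum|I|^{1-2m}e(f,I)^2$ by $C\|T\|_{L_2}^2$ for each of three kinds of cells. By (2.3) this suffices.

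*Inactive cells.* Approximation by constants gives $e(f,I)^2\le|I|\int_I|g'|^2$. If $x$ lies in an inactive cell, let $I_x$ be the smallest one containing it. Since $m\ge2$, the weights $|I|^{2-2m}$ grow geometrically with the level. The contribution of these cells is therefore at most

$$C\int|g'(x)|^2\,|I_x|^{2-2m}\,\mathrm dx .$$

As $I_x$ is inactive, $|g'(x)|\le\delta^{-1}|I_x|^{m-1}T^*(x)$. This gives the bound.

*Active cells with $\eta(I)>1$.* For this part only, continue the partitions beyond level $n$ by bisection. The quantity $\eta$ increases with the interval, and the maximal cells with $\eta\le1$ are pairwise disjoint. By assertion 3 of Theorem 4.1, $I$ contains such a maximal cell $I'$ with $|I'|\gtrsim|I|$. By assertion 2,

$$|I|^{1-2m}e(f,I)^2\lesssim|I|\,\inf_I(T^*)^2\lesssim\int_{I'}(T^*)^2 .$$

Each $I'$ is used by a bounded number of cells $I$, so we can sum.

*Active cells with $\eta(I)\le1$.* Here $\operatorname{osc}_I\log Q'\le\eta(I)$. Let $w$ be a value of $Q'$ on $I$, and let $\overline T$ be the mean of $T_m$ on $I$. The function $h(y)=f^{(m-1)}(y)-w^{-m}\overline T\,y$ satisfies

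$$(h\circ Q)'=w^{1-m}\Big(T_m-\overline T+O(\eta(I))\,\big(|T_m|+|\overline T|\big)\Big)\qquad\text{on }I .$$

Let $\beta$ be as in Lemma 4.4 with $F'=T_m$. Then $\operatorname{osc}_{Q(I)}h\lesssim w^{1-m}\big(\beta(I)+\eta(I)\int_IT\big)$. We integrate $m-1$ times over $Q(I)$, whose length is at most $3w|I|$, and obtain

$$e(f,I)\lesssim|I|^{m-1}\beta(I)+\eta(I)\,\varepsilon(I).$$

Lemma 4.4 handles the first term. For $J\subset I$ we have $\eta(J)\le(|J|/|I|)^{1/3}\eta(I)$. So for each $x$, the sum of $\eta(I)^2$ over the cells $I\ni x$ with $\eta(I)\le1$ is bounded. The second term therefore contributes at most $C\|T^*\|^2_{L_2}$.

It remains to treat $m=1$. Let $\chi$ be piecewise linear with $\chi(l/\Lambda)=R(z_l)$. Its slopes lie in $[1/2,2]$, so $F=g\circ\chi$ satisfies $\|F'\|_{L_2}\lesssim\|g'\|_{L_2}$. Under $\chi^{-1}\circ R$ the cells become the standard dyadic intervals. The function $\ell_I(\zeta/\Lambda)$ belongs to $\mathcal P_I$, and hence

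$$e(f,I)\le\beta(I)+|\ell_I'|/\Lambda,\qquad |\ell_I'|^2\le2^j\int_I|F'|^2 .$$

Now use Lemma 4.4 and $\sum_{j\le n}4^j\Lambda^{-2}\le1$. ∎

**The multivariate setting**

Let $\varrho\,\mathrm d\mathbf y$ be balanced, and write $\Delta_{\mathbf j}$ and $\operatorname{pen}_\varrho$ for the objects that belong to this measure. For a cell $I$ in direction $i$, put $e_i(f,I)=\sup_{\mathbf y'}e(f(\cdot,\mathbf y'),I)$, where $\mathbf y'$ collects the other variables. Define the seminorm

$$\mathcal E(f)=\sum_{i=1}^d\mathcal E_i(f),\qquad \mathcal E_i(f)^2=2^{-n}\sum_{I\in\mathcal D_n^{(i)}}e_i(f,I)^2 .$$

**Corollary 4.6.** *If $\|f\|_{H^m_{\rm mix}(\Omega,\varrho)}\le1$, then*

$$\sum_{\mathbf j}4^{m|\mathbf j|}\|\Delta_{\mathbf j}f\|_\varrho^2\lesssim1,\qquad\mathcal E(f)\lesssim2^{-mn}.$$

*If $\|f\|_{\mathbf B^{s,m}_{2,\infty}(\Omega,\varrho)}\le1$ with $1/2<s<m$, then $\|\Delta_{\mathbf j}f\|_\varrho\lesssim2^{-s|\mathbf j|}$ and $\mathcal E(f)\lesssim2^{-sn}$.*

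*Proof.* For a univariate $u$ we have $\|\Delta_0u\|_\varrho\le\|u\|_\varrho$, and $\|\Delta_ju\|_\varrho^2\lesssim2^{-j}\sum_{I\in\mathcal D_{j-1}}e(u,I)^2$ for $j\ge1$. Theorem 4.5 and tensorization give the first estimate. For $u\in X_l$ it follows that $\|\Delta_ju\|_\varrho\lesssim\min\{1,2^{m(l-j)}\}\|u\|_\varrho$. Tensorization and (2.5) give the bound for $\Delta_{\mathbf j}f$ in the Besov case.

For an expansion $f=\sum_\alpha u_\alpha(y_i)b_\alpha(\mathbf y')$, the Cauchy–Schwarz inequality gives

$$\mathcal E_i(f)^2\le\Big(\sup_{\mathbf y'}\sum_\alpha b_\alpha(\mathbf y')^2\Big)\sum_\alpha2^{-n}\sum_{I\in\mathcal D_n^{(i)}}e(u_\alpha,I)^2 . \tag{4.9}$$

In the Sobolev case let $(b_\alpha)$ be an orthonormal basis of the Sobolev space in the variables $\mathbf y'$. The supremum is bounded by (2.3) and tensorization. The remaining factor is $O(4^{-mn})$ by Theorem 4.5.

In the Besov case apply (4.9) to $f_{\mathbf l}$, with an $L_2$-orthonormal basis of the block in the variables $\mathbf y'$. By (2.4) the supremum is $O(2^{|\mathbf l|-l_i})$. For the remaining factor use Theorem 4.5 if $l_i\le n$, and (2.4) if $l_i>n$. This gives

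$$\mathcal E_i(f_{\mathbf l})\lesssim2^{(|\mathbf l|-l_i)/2}\,\min\{2^{m(l_i-n)},2^{(l_i-n)/2}\}\,2^{-s|\mathbf l|} .$$

Since $1/2<s<m$, the sum over $\mathbf l$ is $O(2^{-sn})$. ∎

## 5 Error estimates for unknown density $\varrho$

We first prove that the fit is stable with $O(N)$ samples.

**Lemma 5.1.** *Fix $\mathcal Y_1$ such that $\varrho\,\mathrm d\mathbf y$ is balanced, and let $M_2\ge CN$. With probability at least $1-C2^{dn}\exp(-cM_2/2^n)$ over $\mathcal Y_2$, all $v\in V$ satisfy*

$$\|v\|_\varrho^2+N^{-1}\|v\|_\Omega^2\lesssim\|v\|_{\ell_2}^2+\operatorname{pen}_\varrho(v).$$

*Proof.* Let the wavelets be orthonormal with respect to $\varrho$. Put

$$a_{\mathbf j}=\min\{1,2^{-\sigma(|\mathbf j|-n)}\},\qquad u(\mathbf y)=\big(a_{\mathbf j}\psi_{\mathbf j,\mathbf k}(\mathbf y)\big)_{\mathbf j,\mathbf k}.$$

We check the hypotheses of Lemma A.1. The dimension is $O(2^{dn})$, and $\Sigma=\int uu^\top\varrho=\operatorname{diag}(a_{\mathbf j}^2)\preceq\mathrm{Id}$. By (3.1) and $\sigma>1/2$,

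$$|u(\mathbf y)|^2\lesssim\sum_{\mathbf j}a_{\mathbf j}^2\,2^{|\mathbf j|}\lesssim N .$$

Since $a_{\mathbf j}^2\le2^{(n-|\mathbf j|)/2}$ for all $\mathbf j$, (3.1) also gives

$$|\langle u(\mathbf x),u(\mathbf y)\rangle|\lesssim2^{n/2}\prod_{i=1}^dw_{x_i}(y_i),\qquad w_x=\sum_{j=0}^n2^{j/2}\,\mathbf 1_{I_{j-1}(x)} .$$

For a univariate $v\in V_n$, Lemma 3.1 gives $\|\Delta_lv\|_\Omega\lesssim2^{l/2}\|\Delta_lv\|_\varrho$. We use this for $l\le j$, and the trivial $L_2$-bound for $l>j$, to get

$$2^{j/4}\|v\,\mathbf 1_{I_{j-1}(x)}\|_\varrho\lesssim\sum_l2^{-|j-l|/4}\,2^{l/4}\|\Delta_lv\|_\varrho .$$

Young's inequality yields the Hardy inequality $\int w_xv^2\varrho\lesssim\sum_l2^{l/2}\|\Delta_lv\|_\varrho^2$, which tensorizes. Let $z$ be a coefficient vector with blocks $z_{\mathbf j}$, and put $v=\langle z,u\rangle$. Then

$$\int_\Omega|\langle u(\mathbf x),u(\mathbf y)\rangle|\,v(\mathbf y)^2\varrho(\mathbf y)\,\mathrm d\mathbf y\lesssim2^{n/2}\sum_{\mathbf j}2^{|\mathbf j|/2}a_{\mathbf j}^2|z_{\mathbf j}|^2\le2^n|z|^2 .$$

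So Lemma A.1 applies with $N_0=CN$, $L=C2^n$ and $\lambda=M_2/2$.

Extend $\mathcal Y_2$ to an infinite i.i.d. sequence, and realize the Poisson process as an initial segment of independent Poisson length. It is contained in $\mathcal Y_2$ except with probability at most $\mathrm e^{-\lambda/3}$. Outside the two exceptional events, all $z$ satisfy

$$\frac\lambda4|z|^2\le M_2\|v\|_{\ell_2}^2+\lambda\sum_{|\mathbf j|>n}|z_{\mathbf j}|^2=M_2\|v\|^2_{\ell_2}+\lambda\operatorname{pen}_\varrho(v).$$

Finally, $\|v\|_\varrho\le|z|$ and $\|v\|_\Omega^2\lesssim N|z|^2$. ∎

We can now state the main result.

**Theorem 5.2.** *Let $d,m\in\mathbb N$ and $1/2<\sigma<1$. There is a constant $C_0=C_0(d,m,\sigma)$ with the following property. Let $\Omega$ be any product of open intervals, and let $\varrho$ be any product of positive probability densities $\varrho_i\in C^{m-1}(\Omega_i)$. Let $n\in\mathbb N$ and $t\ge1$, and let $\mathcal Y$ consist of*

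$$M\ge C_0\,2^n\big(n^{d-1}+n+t\big) \tag{5.1}$$

*independent samples from $\varrho$. Then, with probability at least $1-\mathrm e^{-t}$, the operator (3.2) satisfies*

$$\|f-S_n^{\mathcal Y}f\|_{L_2(\Omega,\varrho)}+N^{-1/2}\|f-S_n^{\mathcal Y}f\|_{L_\infty(\Omega)}\le C\begin{cases}2^{-mn}\,\|f\|_{H^m_{\rm mix}(\Omega,\varrho)},\\[1mm] 2^{-sn}n^{(d-1)/2}\,\|f\|_{\mathbf B^{s,m}_{2,\infty}(\Omega,\varrho)},\end{cases}$$

*simultaneously for all $f$ in these spaces and all $\sigma<s<m$. The constant $C$ depends only on $d,m,\sigma$ and, in the second case, on $s$.*

*Proof.* We first specify the event. In each coordinate, the probability of an atom is a difference of two uniform order statistics, counting $0$ and $1$ as the extreme ones. It is distributed like the $k$-th order statistic $U_{(k)}$ for some $k$ with $|k-M_1/\Lambda|\le2$. We have $\mathbb P(U_{(k)}\le x)=\mathbb P(\operatorname{Bin}(M_1,x)\ge k)$. By Chernoff's bound, $\varrho\,\mathrm d\mathbf y$ is therefore balanced except with probability at most $2d\Lambda\,\mathrm e^{-cM/\Lambda}$.

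Condition on such a set $\mathcal Y_1$. Except with probability at most $d\Lambda\,\mathrm e^{-cM/\Lambda}$, every atom in direction $i$ contains the $i$-th coordinate of at most $4M_2/\Lambda$ points of $\mathcal Y_2$. We also require the event of Lemma 5.1. The total failure probability is at most $C2^{dn}\mathrm e^{-cM/2^n}$. By (5.1) this is at most $\mathrm e^{-t}$ if $C_0$ is large. The rest of the proof is deterministic.

Let $\mathsf P_i$ be the $L_2(\Omega_i,\varrho_i)$-orthogonal projection onto $V_n^{(i)}$, acting in the variable $y_i$. Put $v_0=\mathsf P_1\cdots\mathsf P_df=\sum_{\mathbf j}\Delta_{\mathbf j}f$. By Lemma 3.1, $\|\mathsf P_iu\|_I\lesssim\|u\|_I$ on each cell of level $n$. From

$$f-v_0=\sum_{i=1}^d\mathsf P_1\cdots\mathsf P_{i-1}(\mathrm{Id}-\mathsf P_i)f$$

we obtain $|(f-v_0)(\mathbf y)|\lesssim\sum_ie_i(f,I_n(y_i))$. Each term on the right depends on one coordinate only. The bounds for the probabilities and the sample counts of the atoms thus give

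$$\|f-v_0\|_\varrho+\|f-v_0\|_{\ell_2}+2^{-n/2}\|f-v_0\|_\Omega\lesssim\mathcal E(f). \tag{5.2}$$

Let $\Phi$ be the functional minimized in (3.2), and put $v=S_n^{\mathcal Y}f-v_0$. Then

$$\|v\|_{\ell_2}^2+\operatorname{pen}_{\hat\nu}(v)\le2\Phi(S_n^{\mathcal Y}f)+2\Phi(v_0)\le4\Phi(v_0).$$

By Lemma 3.2, Lemma 5.1 and (5.2), the square of the left-hand side in the theorem is at most

$$C\Big(\mathcal E(f)^2+\sum_{|\mathbf j|>n}4^{\sigma(|\mathbf j|-n)}\|\Delta_{\mathbf j}f\|_\varrho^2\Big).$$

We apply Corollary 4.6. In the Sobolev case we replace $\sigma$ by $m$ in the sum. In the Besov case we use $\sum_{l>n}l^{d-1}4^{\sigma(l-n)-sl}\lesssim n^{d-1}4^{-sn}$. ∎

Every $s\in(1/2,m)$ is covered by a suitable choice of $\sigma$. For the Sobolev bound one may fix $\sigma=3/4$.

**Corollary 5.3.** *Let $r>0$, let $M\ge M_0(d,m,\sigma,r)$, and let $n$ be maximal in (5.1) with $t=r\log M$. With probability at least $1-M^{-r}$, the worst-case $L_2(\Omega,\varrho)$-errors of $S_n^{\mathcal Y}$ on the unit balls are at most a constant, independent of $\Omega$ and $\varrho$, times the following quantities.*

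| | $H^m_{\rm mix}(\Omega,\varrho)$ | $\mathbf B^{s,m}_{2,\infty}(\Omega,\varrho)$, $\sigma<s<m$ |
|---|---|---|
| $d=1$ | $M^{-m}(\log M)^m$ | $M^{-s}(\log M)^s$ |
| $d\ge2$ | $M^{-m}(\log M)^{(d-1)m}$ | $M^{-s}(\log M)^{(d-1)(s+1/2)}$ |

*Proof.* We have $n\asymp\log M$ and $2^{-n}\asymp M^{-1}(\log M)^{\max\{1,d-1\}}$. ∎

**Remark 5.4.** For $1/2<s<1$, take $m=1$. By Lemma 2.3, the Besov bound then holds for every unknown density with the norm $\|f\circ Q\|_{\mathbf B^s_{2,\infty}(\mathbb T^d)}$, on which the proof of [20, Theorem 5.1] rests. If the density is known, we can apply our operator to the uniform samples $R(\mathcal Y)$. Lemma 2.3 then gives the same conclusion for all $1/2<s<m$. For $d\ge2$ this removes the factor $(\log M)^s$ from (1.1).

## 6 Lower bounds

The optimality of the orders follows from known results.

**Proposition 6.1.** *Let $\varrho$ be uniform on $(0,1)^d$. For $d\ge2$, no linear operator of rank at most $M$ has a worst-case error of smaller order than in Corollary 5.3. For $d=1$ the same holds, with probability tending to one, for every method that uses $M$ independent uniform nodes.*

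*Proof.* Our spaces contain the periodic ones, by Definition 2.1 and Lemma 2.3. The Kolmogorov widths in $L_2$ of the periodic Sobolev and Besov balls have the orders $M^{-m}(\log M)^{(d-1)m}$ and $M^{-s}(\log M)^{(d-1)(s+1/2)}$, see [7, Section 4.3]. This settles $d\ge2$.

For $d=1$ we use the standard gap argument, see [16]. With probability tending to one, the nodes miss an interval of length $h=(\log M)/(2M)$. A rescaled smooth bump in this interval, normalized in the Sobolev or the Besov space, has $L_2$-norm at least $ch^m$ or $ch^s$. The data do not distinguish it from its negative. ∎

The next result shows that smoothness of $f\circ Q$ alone cannot replace the weighted norms in Theorem 5.2.

**Theorem 6.2.** *There is an absolute constant $c>0$ with the following property. Let $M\in\mathbb N$, and let $A$ be any measurable map from $M$ pairs $(y_i,f(y_i))$ to $L_2(0,1)$. Then there is a density $\varrho\in C^\infty(\mathbb T)$ with $1/2\le\varrho\le3/2$ such that $f=\sin(2\pi R)$ satisfies*

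$$\mathbb P\Big(\big\|f-A\big((y_i,f(y_i))_{i\le M}\big)\big\|_\varrho\ge c/M\Big)\ge\frac12$$

*for independent samples $y_i$ from $\varrho$.*

*Proof.* Fix a nonzero $b\in C_c^\infty(0,1)$ with $|b'|\le1/2$, and put $L=12M$. For $\xi\in\{-1,1\}^L$ let

$$R_\xi(y)=y+L^{-1}\sum_{k=0}^{L-1}\xi_k\,b(Ly-k),\qquad f_\xi=\sin(2\pi R_\xi).$$

The density $R_\xi'$ has the required properties, and $R_\xi$ maps each interval $[k/L,(k+1)/L]$ onto itself. Draw $\xi$ uniformly. Generate the data as $(R_\xi^{-1}(x_i),\sin2\pi x_i)$ with independent uniform $x_i$.

Condition on the $x_i$. Let $\xi'$ arise from $\xi$ by reversing the signs on all intervals that contain no $x_i$. This involution leaves the data unchanged. At least $M$ of the $2M$ intervals in $[0,1/6]$ are empty, and there the derivative of $\sin2\pi x$ is at least $\pi$. Hence

$$\|f_\xi-f_{\xi'}\|_{L_2}^2\ge4\pi^2ML^{-3}\|b\|_{L_2}^2\gtrsim M^{-2}.$$

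So the error is at least $c/M$ for one member of each pair $\{\xi,\xi'\}$. Averaging over the $x_i$ and over $\xi$ gives a fixed $\xi$ with the asserted property. ∎

Here $f\circ Q$ is the same analytic function for every density, and with a known density any algebraic order can be reached. For $d=1$ and $1<s<2$, the Besov norm of [20, Section 4.3] controls only the mean of $f$ and the Fourier coefficients of $(f\circ Q)'$. In this range the Besov part of [20, Theorem 5.1] therefore has no counterpart that is uniform over unknown densities.

## 7 Conclusion and outlook

In the weighted Sobolev spaces of [20], an unknown product density costs nothing in the order of convergence. For every $m$ and $d\ge2$, one linear operator attains the optimal order, uniformly over all densities and without boundary conditions. The same holds in the Besov scale generated by these spaces. If only the transformed function is assumed to be smooth, the order cannot exceed $M^{-1}$.

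Several questions remain. The constant in Theorem 4.1 comes partly from a compactness argument and is not explicit, and we have not tested the method numerically. We have not decided whether the Besov norms of [20] with $s=1$ or $s\ge2$ allow the full order under an unknown density. Dependent input variables are also outside the present analysis.

## Appendix A: The smallest eigenvalue of a Poisson Gram matrix

Let $\Xi$ be a Poisson process with intensity $\lambda\mu$, where $\mu$ is a probability measure. The Mecke formula [17, Theorem 4.1] states that, for bounded measurable $F$,

$$\mathbb E\sum_{x\in\Xi}F(x,\Xi)=\lambda\int\mathbb E\,F(x,\Xi+\delta_x)\,\mathrm d\mu(x).$$

The same holds for sums over ordered pairs of distinct points, with $\lambda^2\,\mu\otimes\mu$ and $\Xi+\delta_x+\delta_y$ on the right [17, Theorem 4.4].

**Lemma A.1.** *Let $x\mapsto u_x\in\mathbb R^D$ be measurable, with $|u_x|^2\le N_0$ and $\Sigma=\int u_xu_x^\top\,\mathrm d\mu(x)\preceq\mathrm{Id}$. Suppose that*

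$$\int|\langle u_x,u_y\rangle|\,\langle z,u_y\rangle^2\,\mathrm d\mu(y)\le L|z|^2\qquad\text{for all }x\text{ and all }z\in\mathbb R^D. \tag{A.1}$$

*Put $G=\lambda(\mathrm{Id}-\Sigma)+\sum_{x\in\Xi}u_xu_x^\top$. If $\lambda\ge32N_0$, then*

$$\mathbb P\big(\lambda_{\min}(G)\le\lambda/4\big)\le D\,\mathrm e^{-\lambda/(32L)} .$$

*Proof.* Matrix norms and inner products are those of Frobenius. For $\theta\ge0$ put

$$\Psi=\mathrm e^{-\theta G/2},\qquad Z(\theta)=\mathbb E\|\Psi\|^2,\qquad \xi_x=u_xu_x^\top\Psi ,$$

and write $\nabla_xF=F(\Xi+\delta_x)-F(\Xi)$. Since $G\succeq0$ and $u$ is bounded, all expectations below are finite. The Mecke formula gives

$$-Z'=\lambda\,\mathbb E\operatorname{tr}\big(\Psi(\mathrm{Id}-\Sigma)\Psi\big)+\lambda\int\mathbb E|(\Psi+\nabla_x\Psi)u_x|^2\,\mathrm d\mu(x)\ge\lambda Z+2\lambda\int\mathbb E\langle\xi_x,\nabla_x\Psi\rangle\,\mathrm d\mu(x).$$

Consider the Skorokhod integral $W=\sum_{x\in\Xi}\xi_x(\Xi-\delta_x)-\lambda\int\xi_x(\Xi)\,\mathrm d\mu(x)$. By the Mecke formula, the last term above equals $2\,\mathbb E\langle W,\Psi\rangle$. Hence

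$$-Z'\ge\lambda Z-2\big(Z\,\mathbb E\|W\|^2\big)^{1/2}. \tag{A.2}$$

Expanding the square and applying both Mecke formulas gives the standard identity

$$\mathbb E\|W\|^2=\lambda\int\mathbb E\|\xi_x\|^2\,\mathrm d\mu(x)+\lambda^2\iint\mathbb E\langle\nabla_y\xi_x,\nabla_x\xi_y\rangle\,\mathrm d\mu(x)\,\mathrm d\mu(y).$$

The first term is at most $\lambda N_0Z$. In the second term,

$$\langle\nabla_y\xi_x,\nabla_x\xi_y\rangle=\langle u_x,u_y\rangle\,\big\langle(\nabla_y\Psi)u_x,(\nabla_x\Psi)u_y\big\rangle\le\tfrac12|\langle u_x,u_y\rangle|\big(|(\nabla_y\Psi)u_x|^2+|(\nabla_x\Psi)u_y|^2\big).$$

By symmetry and (A.1), applied to the rows of $\nabla_x\Psi$, the second term is at most $\lambda^2L\int\mathbb E\|\nabla_x\Psi\|^2\,\mathrm d\mu(x)$.

For real $a,b$, the Cauchy–Schwarz inequality gives

$$\big(\mathrm e^{-\theta a/2}-\mathrm e^{-\theta b/2}\big)^2\le\tfrac\theta4(b-a)\big(\mathrm e^{-\theta a}-\mathrm e^{-\theta b}\big).$$

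Apply this to each pair of eigenvalues of $G$ and $G+u_xu_x^\top$, multiply by the squared inner product of the eigenvectors, and sum. The result is

$$\|\nabla_x\Psi\|^2\le\tfrac\theta4\,u_x^\top\big(\mathrm e^{-\theta G}-\mathrm e^{-\theta(G+u_xu_x^\top)}\big)u_x\le\tfrac\theta4|\Psi u_x|^2 .$$

Therefore $\mathbb E\|W\|^2\le(\lambda N_0+\lambda^2L\theta/4)\,Z$, which is at most $\lambda^2Z/16$ for $\theta\le1/(8L)$. In this range (A.2) gives $-Z'\ge\lambda Z/2$. Since $Z(0)=D$, we get $Z(\theta)\le D\,\mathrm e^{-\lambda\theta/2}$. At $\theta=1/(8L)$ this yields

$$\mathbb P\big(\lambda_{\min}(G)\le\lambda/4\big)\le\mathrm e^{\lambda\theta/4}Z(\theta)\le D\,\mathrm e^{-\lambda/(32L)} .$$

∎
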